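# Truly Subquadratic Computation of k-Leaf Kernels for Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The subpath kernel compares two unordered trees through their common vertical paths, and Kimura and Kashima (2012) computed it in linear time. Once the features may branch, the standard algorithms take quadratic time. In this paper, we consider features that are connected subtrees with at most $k$ leaves, of any size and height. For every fixed $k$, we compute the kernel exactly and deterministically with $\tilde O(N^{2-1/(7k+4)})$ arithmetic operations, where $N$ is the input size. The bound holds for arbitrary input trees if siblings in a feature must have distinct labels. It holds for all features, weighted by their numbers of automorphisms, if each label occurs a bounded number of times among siblings in the input. The same bound covers multiplication by the Gram matrix of a whole data set. In these settings, and assuming the Orthogonal Vectors conjecture in logarithmic dimension, it follows that a kernel defined by a set of branching patterns is truly subquadratic if and only if the set is finite.

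## 1. Introduction

### 1.1. Kernels for structured data

Parse trees, XML documents and glycans have no natural representation as short vectors. A convolution kernel (Haussler, 1999) compares two such objects by counting the substructures that they share. Its designer must choose a family of substructures. A larger family describes the data in more detail, but the kernel is useful only if it can be evaluated quickly. The basic question is therefore how rich the family can be within a given running time.

### 1.2. Tree kernels

For trees, the known answers form two groups. Kernels that count general connected subtrees, such as those of Collins and Duffy (2001) and Kashima and Koyanagi (2002), fill a table with one entry for each pair of nodes. They take quadratic time in the worst case. Linear time is achieved for complete subtrees (Vishwanathan & Smola, 2003) and for vertical paths, or subpaths (Kimura et al., 2011; Kimura & Kashima, 2012). Both of these feature families can be encoded as strings and handled by suffix sorting.

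A subpath cannot record that two paths leave the same node. Since a subpath is a connected subtree with one leaf, the natural remedy is to allow $k$ leaves. However, a tree with $N$ nodes can contain $\Theta(N^{k+1})$ such subtrees, so enumerating them is slower than filling the table. We know of no published truly subquadratic bound, meaning $O(N^{2-\gamma})$ with $\gamma>0$, for any $k\ge2$ when the feature size is unrestricted.

### 1.3. Proposed methods

We compute only a $1/B$ fraction of the table, where $B$ is a small power of $N$. We cut both trees into pieces of size at most $B$ and keep the entries that involve a cutting node. These entries alone are awkward to work with. A branching feature can leave a piece of the first tree along one branch and a piece of the second tree along another, so the entries depend on each other nonlinearly.

Our main observation is that $O(N^2/B)$ further entries remove this difficulty. We call the kept entries *stops*, and we prove that every common subtree has at most one highest stop. The skipped part of the table then acts linearly. Its coefficients are inner products of sparse vectors, and they can be arranged in a few large blocks, which we evaluate by fast rectangular matrix multiplication.

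### 1.4. Contributions

The algorithms apply to features with distinct sibling labels on arbitrary trees, and to all features on trees with boundedly many equally labeled siblings. Section 2 gives the definitions. We make three contributions.

1. For every fixed $k$, we compute the $k$-leaf kernel in $\tilde O(N^{2-1/(7k+4)})$ time. The features may be further restricted to any set of branching patterns (Sections 3 and 4).
2. Within the same time, we make exact predictions for a batch of trees, where $N$ is the total size of the support vectors and the batch (Section 5).
3. We give reductions that delimit these results (Section 6). Every pattern other than the path is as hard as triangle detection, and every infinite set of patterns is as hard as Orthogonal Vectors in logarithmic dimension. Two further reductions account for the use of matrix multiplication and for the condition on siblings.

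## 2. k-Leaf Kernels for Unordered Trees

Trees are rooted and unordered. Nodes, and optionally edges, carry labels, which are integers of $O(\log N)$ bits. The *key* of a non-root node consists of its label and the label of the edge above it. The *multiplicity* of a tree is the largest number of siblings that share a key. A tree is *simple* if no two siblings share a key.

A *fragment* is a nonempty connected set of nodes. Its *top* is its node nearest to the root, and its *leaves* are its nodes that have no child in the set. For a labeled tree $F$, let $\mathrm{num}(F,T)$ be the number of fragments of $T$ isomorphic to $F$, and let $\mathrm{aut}(F)$ be the number of automorphisms of $F$. Isomorphisms preserve labels and the parent relation.

The *pattern* $\mathrm{pat}(F)$ is obtained by erasing the labels and contracting every edge whose upper endpoint has only one child. It has as many leaves as $F$. All paths have the same one-node pattern, and only finitely many patterns have at most $k$ leaves. For a set $\mathcal P$ of patterns and a decay parameter $\lambda>0$, define

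$$K_{\mathcal P}(T,T')=\sum_{F:\ \mathrm{pat}(F)\in\mathcal P}\lambda^{|F|}\,\mathrm{aut}(F)\,\mathrm{num}(F,T)\,\mathrm{num}(F,T'),\tag{1}$$

where $F$ ranges over isomorphism types. Equivalently, Eq. (1) is the weighted number of isomorphisms from a fragment of $T$ to a fragment of $T'$. Let $K^\circ_{\mathcal P}$ be the same sum over simple $F$ only, for which $\mathrm{aut}(F)=1$. Both functions are inner products of feature vectors, and they agree on simple trees. We write $K_k$ and $K_k^\circ$ when $\mathcal P$ consists of all patterns with at most $k$ leaves.

On node-labeled trees, $K_1=K_1^\circ$ is the subpath kernel. At the other extreme, take the nonterminals of a parse tree, label them by their productions, and label the edges by child positions. This gives a simple tree, on which Eq. (1) with all patterns is the kernel of Collins and Duffy.

In Sections 3–5, $\mathcal P$ is a set of patterns with at most $k$ leaves, and we work in either of two settings.

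- **Setting I:** the kernel is $K^\circ_{\mathcal P}$, and the input trees are arbitrary.
- **Setting II:** the kernel is $K_{\mathcal P}$, and the input trees have multiplicity at most $d$.

We write $K$ for the kernel of the chosen setting. Neither setting bounds the degree, the height or the alphabet size.

We treat $k$ and $d$ as constants, and $\tilde O$ hides factors polylogarithmic in the input size. An arithmetic operation has unit cost. For $\lambda=1$, all counts are integers of $O(\log N)$ bits, so the bound for kernel evaluation also holds on a word RAM.

## 3. Sparse Decomposition of the Kernel Table

With prediction in mind, we take the input to be two forests of sizes $N_1$ and $N_2$. Let $N=N_1+N_2$.

### 3.1. Reduction to bounded degree

Give the keys distinct codes of $b=\lceil\log_2N\rceil$ bits, common to both forests. Replace the edges from each node to its children by the binary trie of the codes of their keys. The node itself is the root of the trie. The other trie nodes are labeled by two new symbols that stand for 0 and 1.

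In Setting II, attach the at most $d$ children with a given key directly to the corresponding trie leaf. In Setting I, attach to that leaf a binary tree of *selectors*, all of which have a third new label. Its leaves all have depth $b$ in it, and each receives exactly one of the children with that key.

The input nodes are called *original*, and the added nodes *auxiliary*. The resulting forests $U_1,U_2$ have bounded degree and sizes $n_i=O(N_i\log N)$. We continue to denote a transformed tree by $T$.

A fragment of $U_i$ is *admissible* if all its leaves are original and it contains at most one child of each selector. Adding the connecting auxiliary nodes gives a bijection from the fragments counted by $K$, before the restriction to $\mathcal P$, to the admissible fragments with an original top. An isomorphism of input fragments extends uniquely to the added nodes. Conversely, an isomorphism of the enlarged fragments preserves keys, because the trie labels spell them. Hence isomorphisms also correspond bijectively.

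We assign a forest of patterns to each admissible fragment by the following bottom-up rule. At a node $x$, let $Q$ be the disjoint union of the values at its children in the fragment. If $x$ is auxiliary or $Q$ is a single tree, the value at $x$ is $Q$. Otherwise it is the tree formed by placing a new root above the possibly empty forest $Q$. The value of the fragment is the value at its top. It has as many leaves as the fragment, and for an original top it is the pattern of the corresponding input fragment.

Let $\Pi$ be the finite set of nonempty forests of patterns with at most $k$ leaves in total. An admissible fragment with $\ell$ original nodes and value $Q\in\Pi$ has *weight* $\lambda^\ell\mathbf 1_Q\in\mathbb R^\Pi$, where $\mathbf 1_Q$ is a standard basis vector. Fragments with more than $k$ leaves have weight zero.

We regard $U_1\times U_2$ as a forest, in which the parent of $(x,y)$ is the pair of their parents when both exist. We write $\mathrm{anc}_j$ for the $j$-th ancestor of a node or a pair. A *match at* $(x,y)$ is an isomorphism between admissible fragments with tops $x$ and $y$. Viewed as a set of pairs, a match is connected in $U_1\times U_2$, and no two of its pairs share a coordinate. Its weight is the weight of either fragment.

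Let $\Delta(x,y)\in\mathbb R^\Pi$ be the total weight of the matches at $(x,y)$. For trees $T$ of $U_1$ and $T'$ of $U_2$,

$$K(T,T')=\sum_{P\in\mathcal P}\ \sum_{x\in T\text{ original}}\ \sum_{y\in T'}\Delta(x,y)[P].\tag{2}$$

**Lemma 1** *The value $\Delta(x,y)$ can be computed in $O(1)$ time from the values of $\Delta$ at the children of $(x,y)$.*

**Proof.** The value is zero if the labels of $x$ and $y$ differ. Otherwise a match at $(x,y)$ consists of a partial matching between their children, together with a match at each matched pair. The matching must be nonempty if $x$ is auxiliary, and it has at most one pair if $x$ is a selector. The value of the whole fragment is determined by the values of the parts, and the powers of $\lambda$ multiply. We sum over the $O(1)$ matchings and the $O(1)$ assignments of elements of $\Pi$ to their pairs. ∎

Applying Lemma 1 to every pair gives the usual quadratic algorithm.

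### 3.2. Marked nodes and stops

Fix an integer $B\ge1$. We mark some nodes of each forest. A node is *live* if it is marked or has a marked descendant. A *piece* is a connected component of the unmarked nodes. The next lemma is a standard form of tree partitioning (cf. Frederickson, 1985).

**Lemma 2** *In linear time, we can mark at most $2n_i/B$ nodes of $U_i$ so that every piece has at most $B$ nodes and every unmarked node has at most one live child.*

**Proof.** Visit the nodes bottom-up. Mark a node if it forms, together with the descendants reachable from it through unmarked nodes only, a set of more than $B$ unmarked nodes. These sets are disjoint, so at most $n_i/B$ nodes are marked, and all pieces have size at most $B$.

Next, mark every node that has two or more live children. This does not change which nodes are live. The live nodes form a forest whose leaves were marked in the first step, so the number of marks at most doubles. ∎

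For $y\in U_2$, let $r(y)$ be the distance from $y$ down to the nearest marked node in its subtree. Thus $r(y)=0$ if $y$ is marked, and $r(y)=\infty$ if $y$ is not live. For $x\in U_1$, let

$$s(x)=\begin{cases}\infty&\text{if $x$ is marked},\\ 0&\text{if $x$ is not live},\\ \text{the total size of the subtrees of the non-live children of }x&\text{otherwise.}\end{cases}$$

We call $(x,y)$ a **stop** if $r(y)\le s(x)$, where $\infty\le\infty$. Two properties follow directly.

- Every pair with a marked coordinate is a stop.
- If $(x,y)$ is a stop and $x$ is not live, then $y$ is marked. In particular, every stop has a live coordinate.

A *first stop* of a match is a stop in the match that has no other stop of the match as an ancestor. The following lemma is the basis of the algorithm.

**Lemma 3** *There are at most $6n_1n_2/B$ stops, and every match has at most one first stop.*

**Proof.** At most $2n_1n_2/B$ stops have a marked first coordinate. For each finite $j$, at most $2n_2/B$ nodes satisfy $r(y)=j$, because each is the $j$-th ancestor of a marked node. The subtrees counted by the finite values $s(x)$ are disjoint. The remaining stops therefore number at most

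$$\sum_{x\text{ unmarked}}(s(x)+1)\,\frac{2n_2}{B}\le\frac{4n_1n_2}{B}.$$

Suppose that a match has two first stops $p$ and $p'$. Their lowest common ancestor $(x,y)$ belongs to the match and is a proper ancestor of both. It is thus not a stop, so $x$ and $y$ are unmarked. Let $(u,v)$ and $(u',v')$ be its children toward $p$ and $p'$. Since the match is one-to-one, $u\ne u'$ and $v\ne v'$. Each of these two pairs has a live coordinate, because it lies at or above a stop.

By Lemma 2, one of $u,u'$ is not live, say $u'$. Then $v'$ is live, so $v$ is not live, and hence $u$ is live. In particular, $x$ is live.

The first coordinate of $p'$ lies in the subtree of $u'$ and is not live. The second coordinate of $p'$ is therefore marked. If $j$ is the distance from $(x,y)$ to $p'$, then

$$r(y)\le j\le(\text{size of the subtree of }u')\le s(x).$$

So $(x,y)$ is a stop, which is a contradiction. ∎

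### 3.3. Cutting a match at its first stop

A fragment or match is *local* if it involves no marked node. Let $A(q)$ be the total weight of the local matches at a pair $q$. Then $\Gamma(q)=\Delta(q)-A(q)$ is the total weight of the other matches at $q$.

A *context* of height $j\ge0$ with *hole* $x$ is a fragment with the following properties.

- Its top is $\mathrm{anc}_j(x)$, and $x$ is one of its leaves.
- Its nodes other than $x$ are unmarked, and its leaves other than $x$ are original.
- It contains at most one child of each selector.

Isomorphisms of contexts must map the hole to the hole.

If we assign a value $Q\in\Pi$ to the hole, the bottom-up rule produces a value $Q'$ at the top. The weight of the context is the $\Pi\times\Pi$ matrix that sends $\mathbf 1_Q$ to $\lambda^\ell\mathbf 1_{Q'}$, or to zero if $Q'\notin\Pi$. Here $\ell$ counts the original nodes other than the hole. When an admissible fragment is attached at the hole, the weight of the result is this matrix times the weight of the attached fragment. Contexts with $k$ or more leaves besides the hole have weight zero.

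Let $C_j(x,y)$ be the total weight of the isomorphisms between contexts of height $j$ with holes $x$ and $y$. For a stop $p$, let $g(p)$ be the largest $j\ge0$ such that $\mathrm{anc}_1(p),\dots,\mathrm{anc}_j(p)$ exist and are not stops. The second coordinates of these ancestors lie in one piece, so $g(p)\le B$.

**Lemma 4** *For every pair $q$,*

$$\Gamma(q)=\sum_{\substack{p\text{ a stop},\ 0\le j\le g(p)\\ \mathrm{anc}_j(p)=q}}C_j(p)\,\Gamma(p).\tag{3}$$

**Proof.** A non-local match at $q$ contains a stop. By Lemma 3 it has exactly one first stop $p$, and $q=\mathrm{anc}_j(p)$ for some $j\le g(p)$. All stops of the match, including all its pairs with a marked coordinate, lie at or below $p$. The part at or below $p$ is therefore a non-local match at $p$. The remainder, together with $p$, is an isomorphism between contexts of height $j$.

Conversely, take a stop $p$, a height $j\le g(p)$ with $\mathrm{anc}_j(p)=q$, an isomorphism counted by $C_j(p)$, and a non-local match at $p$. Their union is a non-local match at $q$. The pair $p$ is a first stop of it because $j\le g(p)$, and it is the only one by Lemma 3. The two constructions are inverse to each other, and the weights multiply. ∎

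For a stop $p=(x,y)$, let $E(p)$ be the sum of $C_j(p)$ over those $0\le j\le g(p)$ for which $\mathrm{anc}_j(x)$ is original. Summing Eq. (3) gives

$$\sum_{\substack{x\in T\text{ original}\\ y\in T'}}\Delta(x,y)=\sum_{\substack{x\in T\text{ original}\\ y\in T'}}A(x,y)+\sum_{\text{stops }p\in T\times T'}E(p)\,\Gamma(p).\tag{4}$$

## 4. Subquadratic-time Algorithm for Computing the Kernel

The algorithm has three steps.

1. Write $A$, $C_j$ and $E$ as inner products of sparse vectors.
2. Evaluate the inner products needed at the stops, in large blocks.
3. Compute $\Gamma$ at the stops in one bottom-up pass, and apply Eq. (4).

### 4.1. Sparse vectors

Let $D=(B+1)^k$.

**Lemma 5** *In $\tilde O((n_1+n_2)B^2D)$ time, we can construct vectors $a(x)$, $c_j(x)$ and $e_j(x)$ for all nodes $x$ of both forests and all $0\le j\le B$. Each has at most $D$ nonzero coordinates. For $x\in U_1$ and $y\in U_2$,*

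$$A(x,y)=\langle a(x),a(y)\rangle,\qquad C_j(x,y)=\langle c_j(x),c_j(y)\rangle,$$

*and $E(p)=\langle e_{g(p)}(x),e_{g(p)}(y)\rangle$ if $p=(x,y)$ is a stop. The coordinates are integers for nodes of $U_2$ and arrays of constant size for nodes of $U_1$.*

**Proof.** The coordinates are indexed by isomorphism types. For $y\in U_2$, let $a(y)$ count, by type, the local admissible fragments with top $y$ and at most $k$ leaves. Let $c_j(y)$ count the contexts of height $j$ with hole $y$ and at most $k-1$ other leaves. For $x\in U_1$, use the same counts multiplied by the weight and the number of automorphisms of the type. Two objects of type $F$ have $\mathrm{aut}(F)$ isomorphisms between them, which proves the first two identities.

In both forests, let $e_j(x)$ be the sum of $c_i(x)$ over those $i\le j$ for which $\mathrm{anc}_i(x)$ exists and is original. The type of a context determines its height and whether its top is original. This proves the third identity.

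A local fragment with a given top is determined by its leaves, which are at most $k$ nodes of one piece. A context with a given hole is determined by its height, which is at most $B$, and by at most $k-1$ further leaves. These leaves lie in the piece of the parent of the hole. In each case there are at most $D$ candidates, each with at most $B+1$ nodes.

For each candidate, recursively sorting the encodings of the children yields a canonical string in $\tilde O(B^2)$ time. It also yields the number of automorphisms, which is the product of the factorials of the sizes of all classes of isomorphic sibling subtrees. Finally, we sort the canonical strings and replace them by integer names. ∎

Treating the entries of the arrays separately reduces each of these products to $O(1)$ scalar inner products.

### 4.2. Evaluating the inner products in blocks

Evaluating one inner product directly can cost $D$, which would cancel the saving of Lemma 3. We therefore group the stops into product sets on which $g$ is constant.

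**Lemma 6** *In $\tilde O(n_1B^4+n_2B)$ time, the stops can be partitioned into $O(B^4)$ sets of the form $X\times Y$, on each of which $g$ is constant. Over all these sets, $\sum|X|=O(n_1B^3)$ and $\sum|Y|=O(n_2B)$.*

**Proof.** The *profile* of $y\in U_2$ is the sequence $r(y),r(\mathrm{anc}_1(y)),\dots$, continued for as long as the proper ancestors exist and are unmarked. It has at most $B+1$ terms, and its finite terms are at most $B$.

By Lemma 2, a live node with an unmarked parent is the only live child of that parent. Hence the term after a finite term is larger by exactly one. A profile is thus determined by its length, the number of its initial terms equal to $\infty$, and its first finite term, if any. There are $O(B^3)$ profiles.

The node $x$ and the profile of $y$ determine in $O(B)$ time whether $(x,y)$ is a stop and, if so, the value $g(x,y)$. Indeed, we compare the terms of the profile with $s(x),s(\mathrm{anc}_1(x)),\dots$. Just beyond the end of the profile, the ancestor pair either does not exist or is a stop.

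For each profile $\pi$ and each $0\le j\le B$, let $Y_\pi$ be the set of nodes with profile $\pi$. Let $X_{\pi,j}$ be the set of nodes $x$ that form stops with them having $g=j$. The sets $X_{\pi,j}\times Y_\pi$ partition the stops. Each $x$ occurs at most once per profile, and each $y$ occurs at most $B+1$ times. ∎

We use the following theorem of Coppersmith (1997). For every $\varepsilon>0$, a $t\times m$ matrix and an $m\times t$ matrix with $m\le t^{0.29}$ can be multiplied with $O(t^{2+\varepsilon})$ arithmetic operations. The next lemma combines it with the separation of frequent and rare coordinates due to Yuster and Zwick (2005).

**Lemma 7** *Let $t=\lceil D^{6.9}\rceil$ and fix $\varepsilon>0$. Given two lists $X,Y$ of vectors with at most $D$ nonzero coordinates each, all $|X||Y|$ inner products can be computed in $\tilde O((|X|+t)(|Y|+t)\,t^\varepsilon)$ time.*

**Proof.** Split both lists into groups of $t$ vectors, padding with zero vectors, and consider one pair of groups. Call a coordinate frequent if it is nonzero in more than $t/D$ vectors of the first group. At most $D^2\le t^{0.29}$ coordinates are frequent, so one rectangular product gives their contribution in $O(t^{2+\varepsilon})$ time.

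For the other coordinates, each of the at most $tD$ nonzero entries of the second group meets at most $t/D$ entries of the first. After sorting by coordinate, we add these at most $t^2$ products directly. There are $\lceil|X|/t\rceil\lceil|Y|/t\rceil$ pairs of groups. ∎

### 4.3. The bottom-up pass

Algorithm 1 computes $\Gamma$ at all stops. The dictionary $G$ returns zero for a pair that has not been stored.

---

**Algorithm 1** Computing $\Gamma$ at the stops

**Input:** for every stop $p$, the values $g(p)$, $C_{g(p)}(p)$, $A(p)$, and $A(q)$ for the children $q$ of $p$

**Output:** $\Gamma(p)$ for every stop $p$

**for** each stop $p$, in decreasing order of the depth of its first coordinate, **do**

1. Set $\Delta(q)\leftarrow A(q)+G[q]$ for each child $q$ of $p$.
2. Compute $\Delta(p)$ by Lemma 1, and set $\Gamma(p)\leftarrow\Delta(p)-A(p)$.
3. Add $C_{g(p)}(p)\,\Gamma(p)$ to $G[\mathrm{anc}_{g(p)}(p)]$.

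---

**Theorem 1** *Fix $k$ and $d$, and let $\mathcal P$ be a set of patterns with at most $k$ leaves. In Settings I and II, the kernel of two trees of sizes $N_1$ and $N_2$ can be computed exactly and deterministically in time*

$$\tilde O\!\left(\frac{N_1N_2}{\min(N_1,N_2)^{1/(7k+4)}}\right).\tag{5}$$

*In particular, the time is $\tilde O(N^{2-1/(7k+4)})$.*

**Proof.** We first prove that Algorithm 1 is correct, by induction along its order. Let $q$ be a child of the current stop $p$. In every term $(p',j)$ of Eq. (3) for $q$, the pair $\mathrm{anc}_{j+1}(p')=p$ is a stop, so $j=g(p')$. Every such $p'$ is deeper than $p$ and has already been processed. Hence $G[q]=\Gamma(q)$, and Steps 1 and 2 give the correct values. Eqs. (2) and (4) then give the kernel.

For the running time, put $\nu=\min(N_1,N_2)$ and

$$B=\lceil\nu^{1/(6.9k+4)}\rceil .$$

Then $tB^4=O(\nu)$ and $B^{k+4}=O(\nu)$. Consequently, the constructions of Lemmas 2, 5 and 6 take $\tilde O(n_1n_2/B)$ time. So does tabulating the first $B$ ancestors of every node.

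On each set $X\times Y$ of Lemma 6, with common value $g=j$, apply Lemma 7 to the vectors $a$, $c_j$ and $e_j$. For every two child indices $i,i'$, apply it also to the vectors $a$ of the $i$-th children of the nodes of $X$ and the $i'$-th children of the nodes of $Y$. Missing children are represented by zero vectors. These $O(1)$ applications per set supply $E(p)$ and the whole input of Algorithm 1. By Lemmas 3 and 6,

$$\sum(|X|+t)(|Y|+t)\le\frac{6n_1n_2}{B}+O\big(tn_1B^3+tn_2B+t^2B^4\big)=O\!\left(\frac{n_1n_2}{B}\right).$$

Their total cost is therefore $\tilde O(n_1n_2\nu^\varepsilon/B)$.

With a balanced search tree for $G$, Algorithm 1 and the last sum of Eq. (4) take $\tilde O(1)$ time per stop. The other sum on the right of Eq. (4) is the single inner product

$$\Big\langle\sum_{x\in T\text{ original}}a(x),\ \sum_{y\in T'}a(y)\Big\rangle,$$

which costs $\tilde O((n_1+n_2)D)$. Taking $\varepsilon=\frac1{6.9k+4}-\frac1{7k+4}$ and using $n_i=\tilde O(N_i)$ gives Eq. (5). ∎

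## 5. Fast Prediction

A kernel machine with support vectors $T_1,\dots,T_m$ and real coefficients $\alpha_i$ evaluates

$$f(T')=\sum_{i=1}^m\alpha_iK(T_i,T').$$

Applying Theorem 1 to each pair of trees gives a saving that depends only on the sizes of the individual trees. By processing a batch at once, we obtain a saving that grows with the size of the data set.

**Theorem 2** *Under the assumptions of Theorem 1, suppose that the support vectors have total size $N_1$ and a batch of input trees has total size $N_2$. Then $f(T')$ can be computed exactly for every $T'$ in the batch within the total time (5).*

**Proof.** Take the support vectors as the first forest and the batch as the second. All lemmas and Algorithm 1 apply to forests, so the proof of Theorem 1 yields $E(p)\Gamma(p)$ for every stop $p$ within time (5). Form the vector

$$w=\sum_{i=1}^m\alpha_i\sum_{x\in T_i\text{ original}}a(x).$$

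By Eqs. (2) and (4), $f(T')$ is the sum of the $\mathcal P$-coordinates of

$$\sum_{y\in T'}\langle w,a(y)\rangle+\sum_{i=1}^m\alpha_i\sum_{\text{stops }p\in T_i\times T'}E(p)\,\Gamma(p).$$

The first term costs $\tilde O(D)$ per node. For the second, we scan the stops once and add each contribution to the total of its own input tree. ∎

In particular, the Gram matrix of a data set with $N$ nodes in total can be multiplied by a vector in $\tilde O(N^{2-1/(7k+4)})$ time. This product is the main operation in one iteration of the conjugate gradient method for kernel ridge regression.

## 6. Limits of Fast Computation

We state the lower bounds as reductions, which are unconditional. All trees in this section have node labels only, and $\lambda=1$ except in Theorem 5.

We will assign *colors* $1,\dots,k$ to some leaves of two trees, so that the label of a leaf determines its color. Let $T^I$ be $T$ with the colored leaves whose colors are outside $I$ deleted. For any of our kernels, inclusion–exclusion shows that

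$$\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}\,K(T^I,T'^I)\tag{6}$$

is the contribution to $K(T,T')$ of the fragments that contain all $k$ colors.

### 6.1. Classification of pattern sets

In the Orthogonal Vectors problem (OV), we are given two lists of $n$ Boolean vectors. We must decide whether some vector of the first is orthogonal to some vector of the second.

**Theorem 3** *Suppose that $K_{\mathcal P}$ can be computed on simple trees in $O(N^{2-\gamma})$ time, where $0<\gamma\le1$.*

*(a) If $\mathcal P$ contains a pattern with at least two leaves, then a triangle in a graph with $m$ edges can be detected in $O(m^{2-\gamma})$ time.*

*(b) If $\mathcal P$ is infinite, then for every constant $\kappa$, OV in dimension $\kappa\log_2n$ can be solved in $O(n^{2-\gamma/2})$ time.*

**Proof.** Fix $P\in\mathcal P$ with $k\ge2$ leaves. Suppose that we have two lists of tuples of sets, $(X_i^1,\dots,X_i^k)$ and $(Y_j^1,\dots,Y_j^k)$. Call $(i,j)$ *good* if $X_i^c\cap Y_j^c\ne\emptyset$ for every $c$.

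For each tuple, take a copy of $P$ and label each internal node by its name in $P$. Replace the $c$-th leaf by leaves of color $c$, with one leaf labeled $(c,z)$ for each element $z$ of the $c$-th set. Give each copy its own new parent, and join the parents for each list under a new root. Every new parent and root has a label that occurs nowhere else. We obtain two simple trees whose size is linear in that of the lists.

A common fragment lies within one copy in each tree. If it contains all colors, the two copies form a good pair. Conversely, a good pair gives a common fragment with pattern $P$ and all colors. Hence Eq. (6) is positive exactly when a good pair exists.

For (a), let $i$ and $j$ range over the non-isolated vertices, and let $\mathcal N(i)$ be the neighborhood of $i$. Put

$$X_i^1=\{i\},\qquad X_i^2=\mathcal N(i),\qquad Y_j^1=Y_j^2=\mathcal N(j),$$

and let all other sets be $\{0\}$. A good pair is an edge of a triangle, and $N=O(m)$.

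For (b), choose $P$ with $k\ge\max(2,4\kappa/\gamma)$ leaves, which is possible because $\mathcal P$ is infinite. Split the coordinates into $k$ blocks of nearly equal length. Let $X_i^c$ contain only the $c$-th block of the $i$-th vector of the first list. Let $Y_j^c$ contain all Boolean strings orthogonal to the $c$-th block of the $j$-th vector of the second list. The good pairs are the orthogonal pairs. Here $N=O(n^{1+\kappa/k})$, and $(1+\kappa/k)(2-\gamma)\le2-\gamma/2$. ∎

The *sparse triangle hypothesis* says that triangle detection has no $O(m^{4/3-\delta})$-time algorithm for any $\delta>0$. The exponent $4/3$ is what the algorithm of Alon et al. (1997) would achieve with optimal matrix multiplication. The *OV conjecture in logarithmic dimension* says that the conclusion of (b) fails for every $\gamma>0$. It was originally supported by the Strong Exponential Time Hypothesis (Williams, 2005). Since that hypothesis has recently been reported false (see Kundu et al., 2026), we take the OV conjecture as an assumption in its own right.

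**Corollary 1** *Assume the sparse triangle hypothesis and the OV conjecture in logarithmic dimension. Let $\mathcal P$ be any nonempty set of patterns. Consider $K^\circ_{\mathcal P}$ on arbitrary trees, or $K_{\mathcal P}$ on trees of multiplicity at most a constant $d\ge1$.*

1. *If $\mathcal P$ contains only the path pattern, the kernel can be computed in linear time.*
2. *If $\mathcal P$ is any other finite set, it can be computed in truly subquadratic time, but not in $O(N^{4/3-\delta})$ time for any $\delta>0$.*
3. *If $\mathcal P$ is infinite, it cannot be computed in truly subquadratic time.*

The first case is the theorem of Kimura and Kashima (2012). The others follow from Theorems 1 and 3.

### 6.2. The role of matrix multiplication

The saving in the exponent of Theorem 1 is of order $1/k$. The next theorem shows that even an exponentially smaller saving beats exhaustive search for cliques.

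**Theorem 4** *Let $h\ge2$ and $q=2^{h+1}-2$. If $K^\circ_{2h}$ can be computed on trees of multiplicity at most two in $O(N^{2-\gamma})$ time, where $0<\gamma\le1$, then a $q$-clique in an $n$-vertex graph can be detected in $\tilde O(n^{q+2-2^h\gamma})$ time.*

**Proof.** We may assume that $n$ is a power of two. Split each ordered clique on $q/2=2^h-1$ vertices into consecutive blocks $x_h,\dots,x_1$, where $x_i$ has $2^{i-1}$ vertices. Build the binary trie of the encodings of these cliques, and label all its nodes by one symbol. A node has *level* $i$ if it represents a prefix $x_h,\dots,x_i$. Take two copies of the trie, and write $y_h,\dots,y_1$ for the blocks in the second.

We attach leaves in $2h$ colors $(i,1)$ and $(i,2)$ to the nodes of level $i$. Below, $z$ ranges over sequences of $2^{i-1}$ vertices. Two sequences are *joined* if every vertex of one is adjacent to every vertex of the other.

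- In the first tree, attach a leaf $(i,1,x_i)$, and a leaf $(i,2,z)$ for every $z$ joined to $x_h,\dots,x_i$.
- In the second tree, attach a leaf $(i,2,y_i)$, and a leaf $(i,1,z)$ for every $z$ joined to $y_h,\dots,y_i$.

Level $i$ has at most $n^{2^h-2^{i-1}}$ nodes, and each receives at most $n^{2^{i-1}}+1$ leaves. Thus both trees have size $O(n^{2^h})$ and multiplicity at most two, and they can be built in $\tilde O(n^{2^h})$ time.

In a simple fragment, the trie nodes form a vertical path. If a common simple fragment contains all colors, its path passes through every level in each tree and specifies two cliques $x$ and $y$. Color $(i,1)$ shows that $x_i$ is joined to $y_{i'}$ for all $i'\ge i$. Color $(i,2)$ shows that $y_i$ is joined to $x_{i'}$ for all $i'\ge i$. These conditions cover all pairs of blocks, so $x$ and $y$ are disjoint and together form a $q$-clique.

Conversely, the two halves of a $q$-clique give a common simple fragment with $2h$ leaves, one of each color. Eq. (6) therefore decides the problem in time $\tilde O(n^{2^h(2-\gamma)})$, which is the stated bound. ∎

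The combinatorial clique hypothesis (see Abboud, Backurs & Vassilevska Williams, 2015) states that $O(n^{q-\delta})$ time is impossible without algebraic techniques such as fast matrix multiplication. The class of algorithms that it concerns is informal. Under this hypothesis, for even $k\ge4$, a combinatorial algorithm for $K_k^\circ$ can save at most $2^{1-k/2}$ in the exponent. Theorem 1 saves more for every even $k\ge16$.

### 6.3. The condition on siblings

Settings I and II limit repeated sibling labels in the features and in the input, respectively. Without either limit, no running time of the form $c(k)N^{O(1)}$ is possible unless $\mathrm{FPT}=\#\mathrm W[1]$.

**Theorem 5** *Computing $K_k$ on arbitrary trees of height two, with $\lambda$ as part of the input, is $\#\mathrm W[1]$-hard with parameter $k$.*

**Proof.** Counting matchings of size $k$ in a bipartite graph is $\#\mathrm W[1]$-hard (Curticapean & Marx, 2014). For each side of the graph, build a tree whose root has one child for each vertex on that side. Below each child, attach leaves labeled by the edges incident to its vertex. The two roots share one new label, and all their children share another.

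A fragment with at most $k$ leaves has at most $2k+1$ nodes. Equality holds exactly when it consists of $k$ paths of length two that meet only at the root. An isomorphism between two such fragments is a set of $k$ edges with distinct endpoints on both sides. Hence the coefficient of $\lambda^{2k+1}$ in $K_k$ is the number of matchings of size $k$. It can be recovered by interpolation from $2k+2$ values of $\lambda$. ∎

## 7. Related Work

The closest work is that of Kimura and Kashima (2012), which settles the case $k=1$. Kuboyama et al. (2008) proposed an unordered tree kernel whose features have a prescribed number of nodes and at most two leaves. Counting correspondences between substructures, as in Eq. (1), follows the viewpoint of mapping kernels (Shin & Kuboyama, 2008). Kashima (2007) showed that general subtree features are hard for unordered trees, and Theorem 5 is a parameterized counterpart of that result.

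Earlier speedups for branching features use properties of typical data or change the value being computed. Moschitti (2006) visits only node pairs with equal productions, which remains quadratic in the worst case. Rieck et al. (2010) select a subset of the features. Zanzotto and Dell'Arciprete (2012) approximate the kernel by inner products of short vectors.

In fine-grained complexity, Abboud et al. (2016) reduced OV to subtree isomorphism, and Dudek and Gawrychowski (2019) related the quartet distance to counting 4-cycles. Computing a table only along block boundaries is familiar from the Four Russians method (Masek & Paterson, 1980). Evaluating many small subproblems by one rectangular matrix product is central to the polynomial method (Abboud, Williams & Yu, 2015). What makes these ideas applicable here is the choice of stops, through the uniqueness of the first stop (Lemma 3) and the partition into few product sets (Lemma 6).

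## 8. Conclusion

We showed that tree kernels whose features have a bounded number of leaves can be computed exactly in truly subquadratic time, provided that the features are simple or the inputs have bounded multiplicity. The same holds for batch prediction and for multiplication by the Gram matrix. Under the hypotheses of Corollary 1, the subpath kernel is the only kernel defined by a nonempty set of branching patterns that runs in near-linear time, and the finite sets are exactly those that run in truly subquadratic time.

The algorithm relies on fast rectangular matrix multiplication, and we make no claim about its practical speed. The optimal exponent for each $k\ge2$ remains open. Another open question is whether a similar bound holds for the $k$-leaf version of the kernel of Kashima and Koyanagi on ordered trees of unbounded degree.
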